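# Compression with Graphical Constraints: A Short Proof by Weighted Medians

Claude

*Autonomous unpublished manuscript*

**Abstract**—A target is drawn from a known distribution $P$ on the vertices of a connected graph, and we may ask whether it lies in any connected set of vertices. Karbasi and Zadimoghaddam proved that $2+4H(P)$ questions suffice on average, where $H(P)$ is the entropy. We give a two-paragraph proof of the stronger bound $1+2H(P)$: number the vertices by distance from a root, and run binary search with weighted medians. The proof uses no outside result. A separate short argument gives $H(P)+2$. Both bounds count a final question that names the target.

## I. INTRODUCTION

In the game of twenty questions, a player looks for a hidden object $t$ by choosing sets $A$ and asking:

"Is $t$ an element of $A$?"

If $t$ has distribution $P$ and all sets are allowed, the best average number of questions is within an additive constant of the entropy $H(P)$. Motivated by search with human feedback, Karbasi and Zadimoghaddam [1] placed the objects on the vertices of a connected graph and allowed only connected sets. Their main theorem [1, Theorem 5.4] states that some deterministic strategy still uses at most $2+4H(P)$ questions on average.

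Their proof first builds a search for unweighted objects, using spanning trees and contraction. It runs that search on nested classes of objects defined by probability thresholds, with auxiliary edges to keep each class connected. A summation by parts then relates the thresholds to the entropy.

We replace all of these steps by one observation. If the vertices are numbered by distance from a root, then "is $t=m$?" and "is $t\le m$?" are both legal questions. After this numbering the graph plays no further part. Asking the two questions at a weighted median either finds the target or halves the remaining probability, and the theorem follows.

Section II credits earlier work. Sections III and IV fix the notation and the problem. The complete proof is in Sections V-A and V-B. Section V-C contains an optional refinement, and Section VI concludes.

## II. RELATED WORK

The problem and the bound $2+4H(P)$ come from [1], whose authors later studied graph constraints alongside other constraints in [2]. The closest precursor of our argument is Algorithm 2 of [1], which prunes a spanning tree to obtain a connected set containing half of the vertices. The fact that a connected graph has a numbering with connected initial segments is textbook material [3, Section 1.4].

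Searching an ordered set with known probabilities is also classical; see the survey [4]. Splitting at a weighted median is the familiar weight-balancing idea for binary search trees, analysed by Mehlhorn [5]. Medians are also used for graph search with a different oracle, which points toward the target [6]. We claim neither the numbering nor the median rule as new. Our contribution is to combine them into a proof of the theorem of [1], a connection we have not seen in the literature.

Given the numbering, one could instead quote a theorem on ordered search. The alphabetic codes of Gilbert and Moore [7] determine the target with at most $H(P)+2$ comparisons on average. However, the cost in [1] requires a last question that names the target, a convention studied without constraints by Gill and Wu [8]. Appending that question gives $H(P)+3$, which does not imply the theorem when $H(P)<1/3$. Dagan, Filmus, Gabizon and Moran [9, Theorem 3.1] determine the target with at most $H(P)+1$ comparison and equality questions on average. This would give $H(P)+2$ here, but it rests on a much longer analysis involving an auxiliary game and numerical estimates.

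We invoke neither theorem. Section V-C borrows the midpoint construction of [7] and modifies it so that naming the target does not increase the bound.

## III. DEFINITIONS AND NOTATION

Logarithms are in base two, and $[m]=\{1,\dots,m\}$.

*Definition 1:* The *constraint graph* $G=(V,E)$ is a connected graph on $n$ vertices. A nonempty set $A\subseteq V$ is *proper* if it induces a connected subgraph. In particular, every singleton is proper.

*Definition 2:* A *query* is a proper set $A$. For a *target* $t\in V$, the oracle answers YES if $t\in A$ and NO otherwise.

*Definition 3:* The target has a known distribution $P=(p_v)_{v\in V}$. The *weight* of $S\subseteq V$ is $P(S)=\sum_{v\in S}p_v$. The *entropy* of $P$ is
$$H(P)=\sum_{v:\,p_v>0}p_v\log\frac1{p_v}.$$

## IV. PROBLEM STATEMENT

A deterministic *search policy* $f$ chooses queries $A_1,A_2,\dots$, each as a function of the earlier answers. Following [1], its cost on target $t$ and its expected cost are
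$$C_f(t)=\min\{k: A_k=\{t\}\},\qquad \bar C_f=\sum_{t\in V}p_t\,C_f(t).$$
Thus the policy must submit $\{t\}$ even if it has already deduced $t$. We must show that for every $G$ and $P$ some policy has $\bar C_f\le 2+4H(P)$.

## V. MAIN RESULTS

### A. Ordering the Objects: The Role of Connectivity

Fix any root, and number the vertices $1,\dots,n$ by nondecreasing distance from it, breaking ties arbitrarily. The root is vertex $1$.

*Lemma 5.1:* The set $[m]$ is proper for every $m\in V$.

*Proof:* Every vertex other than the root has a neighbour closer to the root, and that neighbour has a smaller number. Following such neighbours leads from any vertex of $[m]$ to the root without leaving $[m]$. ■

### B. Divide and Conquer: The Role of the Median

---

**Algorithm 1** Median search

---

Start with $S=V$ and repeat the following round.

1. Let $m$ be the least element of $S$ with $P(S\cap[m])\ge P(S)/2$.
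2. Query $\{m\}$. If the answer is YES, stop.
3. Query $[m]$. If the answer is YES, replace $S$ by $\{v\in S: v<m\}$. Otherwise replace $S$ by $\{v\in S: v>m\}$.

---

*Theorem 5.2:* For every connected $G$ and every $P$, Algorithm 1 submits only proper sets, finds every target, and has expected cost
$$\bar C_f\le 1+2H(P)\le 2+4H(P).$$

*Proof:* The queries are proper by Lemma 5.1. The set $S$ always contains $t$, and $m$ exists because $\max S$ passes the test in step 1. Each unsuccessful round removes $m$ from $S$, so the search ends. The elements of $S$ above $m$ have total weight at most $P(S)/2$ because $m$ passes the test. So do those below $m$, because $m$ is the least element that passes. Hence each unsuccessful round at least halves $P(S)$. If the search ends in round $r+1$, then at the start of that round
$$p_t\le P(S)\le 2^{-r}.$$
For $p_t>0$ this gives $C_f(t)\le 2r+1\le 1+2\log(1/p_t)$. Multiply by $p_t$ and sum over $t$. ■

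This completes the proof of the main theorem of [1].

### C. Additive Approximation Algorithm

Algorithm 1 spends two queries on each halving. One query is enough if we halve an interval instead. Following Gilbert and Moore [7], place each vertex $v$ at the point
$$x_v=p_1+\dots+p_{v-1}+p_v/2.$$
These points are nondecreasing in $v$, and
$$|x_u-x_v|\ge (p_u+p_v)/2\qquad\text{for }u\ne v. \tag{1}$$
A *window* is an interval $J=[a,a+\ell)$, with halves $[a,a+\ell/2)$ and $[a+\ell/2,a+\ell)$. Call a vertex $v$ *heavy* for $J$ if $x_v\in J$ and $p_v\ge \ell$. By (1), a window has at most one heavy vertex. Let $p_{\min}$ be the smallest positive probability.

---

**Algorithm 2** Window search

---

Start with $J=[0,1)$. While $J=[a,a+\ell)$ has length $\ell>p_{\min}/2$, do one of the following.

- If some $v$ is heavy for $J$, query $\{v\}$. On YES, stop. On NO, replace $J$ by the half not containing $x_v$.
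- Otherwise query $\{u\in V: x_u<a+\ell/2\}$. Replace $J$ by its left half on YES and by its right half on NO. (An empty set is not submitted and counts as NO.)

If the loop ends without stopping, query the vertices of probability zero one at a time.

---

*Theorem 5.3:* Algorithm 2 submits only proper sets and finds every target. Whenever $p_t>0$,
$$C_f(t)\le\lceil\log(1/p_t)\rceil+1.$$
Consequently $\bar C_f<H(P)+2$.

*Proof:* Every query is a singleton or a set $[m]$, so it is proper. Let $p_t>0$. We claim that $x_t\in J$ throughout. This holds initially, and the second kind of step clearly preserves it. In the first kind of step, a NO means that $t\ne v$. Then (1) gives $|x_t-x_v|\ge p_v/2\ge\ell/2$, so $x_t$ and $x_v$ lie in different halves. This proves the claim.

Suppose the search has not stopped after $k=\lceil\log(1/p_t)\rceil$ steps. The window then has length $2^{-k}\in(p_t/2,\,p_t]$. So the loop continues, $t$ is heavy, and the next query is $\{t\}$. Averaging over $t$ gives the bound on $\bar C_f$. Targets of probability zero are found by the final scan at the latest, and they contribute nothing to the average. ■

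The term $+1$ in the bound on $C_f(t)$ cannot be dropped, even for complete graphs. Take $P$ uniform on $2^k$ vertices. Over all sequences of answers, the first $k$ queries of a policy involve at most $1+2+\dots+2^{k-1}=2^k-1$ sets. Some singleton is missing from them, and its vertex costs at least $k+1$.

## VI. CONCLUSION

The connected sets of a connected graph include all singletons and all initial segments of one linear order. Weighted binary search in this order proves the theorem of Karbasi and Zadimoghaddam with both constants halved. Bisecting an interval gives the bound $H(P)+2$. The answer strings of any policy form a prefix code, so every policy has expected cost at least $H(P)$, and Algorithm 2 is within two queries of the optimum.
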